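# Greedy Non-Uniform Recovery From $\mathcal O(\mu^2K\log N)$ Random Rows of Any Unitary Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—A fixed $K$-sparse signal of length $N$ can be recovered by $l_1$ minimization from $\mathcal O(\mu^2K\log N)$ random rows of a unitary matrix with coherence $\mu$. Li, Gan and Ling asked whether fast greedy algorithms can do the same. We give a new stagewise pursuit that does. For any fixed signal, given an upper bound $\eta$ on its best $K$-term $l_2$ error, the pursuit estimates every coefficient to within $3\eta/\sqrt K$ with high probability. The sample size does not depend on the dynamic range, and the number of matrix-vector products is logarithmic in $N$ and the signal-to-noise ratio. In particular, $\mathcal O(K\log N)$ samples give the $l_\infty/l_2$ guarantee for the Fourier transform in any dimension, improving the bound $\mathcal O(K\log K\log N)$ of Nakos, Song and Wang. We also construct matrices with $\mu=\sqrt2$ on which $K$ steps of orthogonal matching pursuit still fail with order $K^{3/2}$ samples. The question for unmodified subspace pursuit and CoSaMP remains open.

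## I. Introduction

MANY practical compressed sensing (CS) systems apply a fixed unitary transform to a signal and keep a few outputs at random. If $\mathbf f\in\mathbb C^N$ is the coefficient vector of the signal, the data are

$$y_i=(\mathbf U\mathbf f)_{t_i},\qquad 1\le i\le M,\qquad \mathbf U^*\mathbf U=N\mathbf I_N,\tag{1}$$

where the $t_i$ are random row indices. Convolutional CS with a deterministic sequence [1] is of this form. There $\mathbf U=\mathbf A\mathbf\Psi$, with $\mathbf A$ a circulant filter and $\mathbf\Psi$ the sparsifying basis.

Let $\mu$ be the largest modulus of an entry of $\mathbf U$. For a fixed $K$-sparse $\mathbf f$, convex optimization succeeds with $M=\mathcal O(\mu^2K\log N)$ [2]. Li, Gan and Ling [1, Sec. II-A] pointed out that no such bound was known for fast greedy methods, such as subspace pursuit [3] and CoSaMP [4]. These methods are analyzed through the restricted isometry property (RIP). It has since been shown that the RIP can fail at this sample size [7], so a different argument is needed.

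The difficulty is that the residual of a greedy method depends on the samples with which it is next correlated. Drawing new samples at every iteration removes this dependence. Done in the obvious way, however, it multiplies $M$ by the number of iterations.

We show that new samples can be used at only a constant-factor cost. Half of the data are reused throughout, but only to fit coefficients that have already been identified. The other half are spent on identification, each sample once. When all unidentified coefficients are at most $a$, finding those above $a/2$ takes about $\mu^2\|\text{residual}\|^2a^{-2}\log N$ samples. An unidentified coefficient $f_j$ contributes $|f_j|^2/a^2$ to this ratio. As $a$ is halved, these contributions form a geometric series, which ends when $f_j$ is found. Each coefficient therefore costs $\mathcal O(\mu^2\log N)$ samples over the whole run, whatever the dynamic range.

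Section II reviews earlier bounds. Section III gives the algorithm, the main results and their applications, and Section IV contains the analysis. Section V shows what can go wrong when identification reuses the data, and Section VI concludes.

*Notation:* Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and is zero elsewhere. For a matrix, the subscript $S$ selects columns. Fix numbers

$$\mu_j\ge\max_t|\mathbf U(t,j)|,$$

which are necessarily at least 1. The weight of an index set and the best approximation error at weight $W$ are

$$|S|_\mu=\sum_{j\in S}\mu_j^2,\qquad E_W(\mathbf f)=\min_{|S|_\mu\le W}\|\mathbf f-\mathbf f_S\|.$$

If $\mu_j=\mu$ for all $j$ and $W=\mu^2K$, then $E_W(\mathbf f)$ is the usual best $K$-term error.

## II. Review of Sampling Bounds

### A. Uniform and Non-Uniform Recovery

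For $\mu=\mathcal O(1)$, the RIP of order $K$ holds with $\mathcal O(K\log^2K\log N)$ random rows [5]. A recent bound of Burstein *et al.*, reported in [6], lowers this to $\mathcal O(K\log(2K)\log(2eN/K))$ when all entries have equal modulus. For the Walsh–Hadamard matrix, order $K\log K\log(N/K)$ random rows are necessary when $K$ and $N/K$ exceed a fixed power of $\log N$ [7].

Non-uniform recovery concerns a single signal, chosen independently of the rows. Candès and Plan [2] proved that $\mathcal O(\mu^2K\log N)$ rows then suffice for $l_1$ methods. For signals that are not exactly sparse, their error bounds involve the $l_1$ norm of the tail and additional logarithmic factors.

Orthogonal matching pursuit (OMP) recovers a fixed signal from $\mathcal O(K\log N)$ Gaussian measurements [8]. The proof uses the independence of the columns, which is absent in (1). For random Fourier samples, Kunis and Rauhut [9] proved a corresponding bound for the first OMP step.

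### B. Sparse Fourier Transforms

The $l_\infty/l_2$ guarantee requires every coefficient error to be at most the best $K$-term $l_2$ error divided by $\sqrt K$. Suppose that the signal-to-noise ratio is polynomial in $N$. Indyk and Kapralov [10] obtained this guarantee from $\mathcal O(K\log N)$ structured Fourier samples in any fixed dimension, with a constant that grows at least exponentially in the dimension. Nakos, Song and Wang [11] obtained $\mathcal O(K\log K\log N)$ samples in every dimension, which includes the Walsh–Hadamard transform.

## III. A Pursuit With an Amortized Sample Budget

### A. Problem Formulation and Algorithm

Unless stated otherwise, the $t_i$ in (1) are independent and uniform. The decoder knows $\mathbf U$ and the $\mu_j$. It is given a weight $1\le W\le N$, a tolerance $\eta>0$ and a failure probability $0<\epsilon<1$. (For $W>N$ one may as well read all $N$ outputs.)

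Let $q$ be the least even integer with $q\ge\ln(13000N^2/\epsilon)$, and put

$$\kappa=2\cdot10^4,\qquad \ell=\kappa q,\qquad m=\lceil3600W\ell\rceil,\qquad \tau=\eta/\sqrt W.\tag{2}$$

We use $M=2m=\mathcal O(W\log(N/\epsilon))$ samples. The constants are chosen for ease of checking, not for practical use.

The first $m$ samples form the *estimation set*. Let $\mathbf\Theta$ consist of the corresponding rows of $\mathbf U$ divided by $\sqrt m$, so that $\tilde{\mathbf y}=\mathbf\Theta\mathbf f$ is known. The remaining $m$ samples form the *identification set*.

Let $\operatorname{trim}(\cdot)$ set to zero the $\ell$ entries of largest modulus, with ties broken by index. For an estimate $\mathbf w$, define

$$\mathbf r(\mathbf w)=\operatorname{trim}(\tilde{\mathbf y}-\mathbf\Theta\mathbf w),\qquad \rho(\mathbf w)=2\|\mathbf r(\mathbf w)\|+10\eta.\tag{3}$$

**Algorithm 1.** Start with $S=\emptyset$, $\mathbf w=\mathbf 0$ and $\nu=\infty$. One pass through the following steps is a *stage*.

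1. *Estimation.* Compute $\mathbf w'=\mathbf w+(\mathbf\Theta^*\mathbf r(\mathbf w))_S$. If $\rho(\mathbf w')\le\rho(\mathbf w)/2$, replace $\mathbf w$ by $\mathbf w'$ and repeat this step. Otherwise discard $\mathbf w'$.

2. *Allocation.* Put $\rho=\rho(\mathbf w)$ and replace $\nu$ by $\min(\nu,\rho)$. Let $B$ be the next $n=\lceil\ell\rho^2/\nu^2\rceil$ unused samples of the identification set. If too few remain, return $\mathbf 0$.

3. *Proxy.* With $d_i=y_i-(\mathbf U\mathbf w)_{t_i}$, compute for every $j$
$$z_j=w_j+\frac1n\sum_{i\in B}\overline{\mathbf U(t_i,j)}\,d_i\,1\{|d_i|\le16\rho^2/\nu\}.\tag{4}$$

4. *Selection.* If $\nu<8\tau$, return $\hat f_j=z_j\,1\{|z_j|>2\mu_j\tau\}$. Otherwise add to $S$ every $j$ with $|z_j|>3\mu_j\nu/8$, halve $\nu$, and go to Step 1.

### B. Main Results

Put $H=1+\log_2\big(\sqrt W\,(5+\|\mathbf f\|/\eta)\big)$.

*Theorem 1 (Stable non-uniform recovery):* Fix $\mathbf U$ with $\mathbf U^*\mathbf U=N\mathbf I_N$, and fix $\mathbf f\in\mathbb C^N$ with $E_W(\mathbf f)\le\eta$. With probability at least $1-\epsilon$, Algorithm 1 returns a vector satisfying

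$$|\hat f_j-f_j|\le\min\Big(|f_j|,\ \frac{3\mu_j\eta}{\sqrt W}\Big)\qquad\text{for all }j.\tag{5}$$

On the same event, $|\operatorname{supp}\hat{\mathbf f}|_\mu\le2W$, and the algorithm uses $\mathcal O(H)$ multiplications by $\mathbf U$ or $\mathbf U^*$ and $\mathcal O(H(N+M))$ other operations.

Taking $\mu_j=\mu$ and $W=\mu^2K$ gives $\|\hat{\mathbf f}-\mathbf f\|_\infty\le3\eta/\sqrt K$ from $\mathcal O(\mu^2K\log(N/\epsilon))$ samples. For any $W'\ge0$, use the second bound in (5) on a best set of weight at most $W'$, and the first bound elsewhere. This gives

$$\|\hat{\mathbf f}-\mathbf f\|^2\le E_{W'}(\mathbf f)^2+9\,\frac{W'}{W}\,\eta^2.\tag{6}$$

For an exactly sparse signal no tolerance is needed. Define the *exact variant* as follows. In Step 1, let $\mathbf w$ minimize $\|\tilde{\mathbf y}-\mathbf\Theta\mathbf w\|$ among vectors supported on $S$. Use $\rho=2\|\tilde{\mathbf y}-\mathbf\Theta\mathbf w\|$, and return $\mathbf w$ if $\rho=0$. Omit the stopping test in Step 4.

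*Theorem 2 (Exact recovery):* Fix $\mathbf f$ with $|\operatorname{supp}\mathbf f|_\mu\le W$. With probability at least $1-\epsilon$, the exact variant selects no index outside $\operatorname{supp}\mathbf f$, and it returns $\mathbf f$ after at most $6W$ selection steps.

The sampling pattern itself needs little randomness.

*Theorem 3 (Short random seed):* Suppose that $N$ is a prime power, that $m\le N$, and that an integer $H_0\ge H$ is known. There is an explicit sampling pattern, generated by $\mathcal O(H_0q)$ uniform elements of the field $\mathbb F_N$, for which Theorem 1 holds with the same $M$. The only change to the algorithm is that $n$ is rounded up to a multiple of $\lceil W\ell/H_0\rceil$.

When $\|\mathbf f\|/\eta$ and $1/\epsilon$ are polynomial in $N$, the seed has $\mathcal O(\log^3N)$ bits of entropy.

*Remark 1 (Distinct rows):* Theorems 1 and 2 also cover a uniformly random set of $M\le N$ distinct rows, which is the model of [1]. The decoder orders these rows at random and builds a sequence of indices. When $k$ distinct rows have been used, it repeats a uniformly chosen one with probability $k/N$, and otherwise takes the next row. The resulting indices are independent and uniform.

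*Remark 2 (Noise):* Suppose $y_i=(\mathbf U\mathbf f+\mathbf e)_{t_i}$, where $\mathbf e\in\mathbb C^N$ is independent of the sampling pattern. These are noiseless samples of $\mathbf f+\mathbf U^*\mathbf e/N$, and the added vector has norm $\|\mathbf e\|/\sqrt N$. Hence, if $\eta\ge E_W(\mathbf f)+\|\mathbf e\|/\sqrt N$, then (6) with $W'=W$ gives $\|\hat{\mathbf f}-\mathbf f\|\le5\eta$. Noise chosen after seeing the pattern is not covered.

*Remark 3 (Unknown tolerance):* Run the algorithm on the same data with $\eta_i=2^i\eta_0$ for $0\le i\le I$, where $\eta_I\ge E_W(\mathbf f)$, using failure probability $\epsilon/(I+1)$. Choose the least $i$ such that

$$|\hat f_j^{(i)}-\hat f_j^{(i')}|\le6\mu_j\eta_{i'}/\sqrt W\qquad\text{for all }j\text{ and all }i'>i.$$

With probability at least $1-\epsilon$, the first $i$ with $\eta_i\ge E_W(\mathbf f)$ passes this test. By the triangle inequality, the chosen output then has errors at most $18\mu_j\max(\eta_0,E_W(\mathbf f))/\sqrt W$.

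### C. Applications

*1) Deterministic filters:* The Frank–Zadoff–Chu (FZC), $m$-sequence and Golay filters of [1] have $\mu\le\sqrt2$ in the time and frequency domains. The FZC filter with root 1 has $\mu\le6\sqrt2$ in the discrete cosine basis [1, Th. 4]. In all these cases Theorem 1 gives greedy recovery from $\mathcal O(K\log(N/\epsilon))$ outputs, in time $\mathcal O(HN\log N)$ when $M\le N$. For other bases, the weight $W$ only has to cover the atoms that the signal uses.

*2) Sparse Fourier transforms:* Taking $\mu_j=1$ and $W=9K$ gives the following.

*Corollary 1:* Let $\mathbf f$ be the Fourier transform of a fixed signal on any finite abelian group of order $N$. Let $\eta>0$ be a given upper bound on its best $K$-term $l_2$ error. From $\mathcal O(K\log N)$ non-adaptive samples of the signal, one can compute $\hat{\mathbf f}$ such that $\|\hat{\mathbf f}-\mathbf f\|_\infty\le\eta/\sqrt K$ with probability at least $1-1/N$. The running time is $\mathcal O\big(N\log N\cdot\log(2K+\|\mathbf f\|/\eta)\big)$, and all constants are absolute.

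(If $M>N$, one reads the whole signal instead.)

For uniform random sampling, the order $K\log N$ cannot be lowered in general, as the comb example of [18] shows. If $K$ divides $N$, every $K$-periodic sequence has a $K$-sparse spectrum, so recovery requires a sample in each residue class modulo $K$. Independent sampling needs order $K\log K$ draws to meet all classes. This is of order $K\log N$ when $K\ge N^c$ for a fixed $c>0$.

### D. Connections With Existing Work

Table I compares the bounds. Its first two rows are uniform over all signals, and the others are non-uniform.

TABLE I. SAMPLE SIZES FOR $\mu=\mathcal O(1)$

| Decoder | Matrices | Order of $M$ | Guarantee |
|---|---|---|---|
| CoSaMP with [5] | any unitary | $K\log^2K\log N$ | $l_2/l_1$ |
| CoSaMP with the bound in [6] | equal modulus | $K\log K\log(N/K)$ | $l_2/l_1$ |
| Convex programs [2] | any unitary | $K\log N$ | $l_2/l_1$, logarithmic loss |
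| Indyk–Kapralov [10] | Fourier, fixed dimension | $K\log N$ | $l_\infty/l_2$ |
| Nakos–Song–Wang [11] | Fourier, any dimension | $K\log K\log N$ | $l_\infty/l_2$ |
| This work | any unitary | $K\log N$ | $l_\infty/l_2$ and $l_2/l_2$ |

Several components of Algorithm 1 are known. Selection by thresholding appears in stagewise OMP [13], and halving an $l_\infty$ bound is central to [10], [11]. Step 1 is a Richardson iteration as in [4], with residual trimming as in robust regression [14]. Equation (4) is a truncated mean [15]. Independent batches are used in the golfing scheme [2], [12], and the weights $|S|_\mu$ come from weighted sparsity [16].

The new ingredient is to set each batch size from the current residual and to charge its cost to the unidentified coefficients (Lemma 5).

For comparison with Theorem 3, Clum and Mixon [17] obtained non-uniform $l_1$ recovery from $K\operatorname{polylog}N$ Fourier rows with entropy $K^c\operatorname{polylog}N$, for any fixed $c>0$. Their seed length, unlike ours, does not depend on the dynamic range.

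## IV. Recovery Analysis

We need one concentration inequality, proved in Appendix A. It requires only $q$-wise independence, so the same analysis will also give Theorem 3.

*Lemma 1:* Let $q\ge2$ be even. Let $\mathbf X_i$ be finitely many $q$-wise independent Hermitian $d\times d$ matrices with mean zero, $\|\mathbf X_i\|\le R$ and $\|\sum_i\mathbb E\mathbf X_i^2\|\le v$. Then

$$\Pr\Big\{\Big\|\sum_i\mathbf X_i\Big\|>6(\sqrt{qv}+qR)\Big\}\le2d^2e^{-q}.$$

For complex scalars with $\sum_i\mathbb E|X_i|^2\le v$, the same holds with probability bound $8e^{-q}$.

For uniform $t$ and fixed $\mathbf v$, the identity $\mathbf U^*\mathbf U=N\mathbf I_N$ gives

$$\mathbb E\,\overline{\mathbf U(t,j)}(\mathbf U\mathbf v)_t=v_j,\qquad \mathbb E|(\mathbf U\mathbf v)_t|^2=\|\mathbf v\|^2.\tag{7}$$

Under the hypotheses of Theorem 1, define the deterministic set

$$T=\{j:|f_j|>\mu_j\tau\}.$$

Let $S_0$ attain $E_W(\mathbf f)$. Then $|T\setminus S_0|_\mu\le\eta^2/\tau^2=W$. Also, the entries of $\mathbf f$ on $S_0\setminus T$ have total energy at most $W\tau^2=\eta^2$. Therefore

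$$|T|_\mu\le2W,\qquad\|\mathbf f_{T^c}\|^2\le2\eta^2.\tag{8}$$

### A. Estimation

Put $\delta=1/30$ and $\mathbf g=\mathbf\Theta\mathbf f_{T^c}$.

*Lemma 2:* With probability at least $1-(2N^2+2)e^{-q}$, both of the following hold.

(a) $\|\mathbf\Theta_T^*\mathbf\Theta_T-\mathbf I\|\le\delta$.

(b) There is a set $O$ of $\ell$ rows such that $\|\mathbf g_{O^c}\|\le2\eta$.

*Proof:* Let $\mathbf u_i^*$ be row $t_i$ of $\mathbf U_T$. Then $\mathbb E\mathbf u_i\mathbf u_i^*=\mathbf I$ and $\|\mathbf u_i\|^2\le2W$. Apply Lemma 1 to $(\mathbf u_i\mathbf u_i^*-\mathbf I)/m$ with $R=v=2W/m\le1/(1800\ell)$. The deviation is at most $6\big((1800\kappa)^{-1/2}+(1800\kappa)^{-1}\big)\le\delta$, which gives (a).

For (b), let $Y_i=\min(|g_i|^2,4\eta^2/\ell)$. By (7) and (8), $\sum_i\mathbb EY_i\le2\eta^2$. Apply Lemma 1 to $Y_i-\mathbb EY_i$ with $d=1$, $R=4\eta^2/\ell$ and $v=8\eta^4/\ell$. This gives

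$$\sum_iY_i\le2\eta^2+6\eta^2\big(\sqrt{8/\kappa}+4/\kappa\big)\le4\eta^2.$$

So at most $\ell$ indices have $|g_i|^2\ge4\eta^2/\ell$. Let $O$ be any set of $\ell$ indices containing them. ∎

Denote the event of Lemma 2 by $\mathcal E$. The next lemma is deterministic on $\mathcal E$, and it holds for all $S\subseteq T$ at once. This is why the estimation set can be reused.

*Lemma 3:* Assume $\mathcal E$. Let $\operatorname{supp}\mathbf w\subseteq S\subseteq T$, and put $\mathbf h=\mathbf f_T-\mathbf w$. Then

$$1.8\|\mathbf h\|+2\eta\le\rho(\mathbf w)\le2.2\|\mathbf h\|+18\eta.\tag{9}$$

In particular, $\|\mathbf f-\mathbf w\|\le\rho(\mathbf w)$. If Step 1 discards the update computed from $\mathbf w$, then

$$\rho(\mathbf w)\le6.6\|\mathbf f_{T\setminus S}\|+87\eta.\tag{10}$$

*Proof:* By Cauchy–Schwarz and (8), each entry of $\mathbf\Theta\mathbf h$ has squared modulus at most $2W\|\mathbf h\|^2/m$. By (2), it follows that

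$$\|(\mathbf\Theta\mathbf h)_J\|\le\delta\|\mathbf h\|\qquad\text{whenever }|J|\le2\ell.\tag{11}$$

Let $\mathbf p=\tilde{\mathbf y}-\mathbf\Theta\mathbf w=\mathbf\Theta\mathbf h+\mathbf g$, and let $J$ be the set of trimmed indices. The sets $O\setminus J$ and $J\setminus O$ have equal size, and $J$ holds the largest entries of $\mathbf p$. Hence

$$\|\mathbf p_{O\setminus J}\|\le\|\mathbf p_{J\setminus O}\|\le\delta\|\mathbf h\|+2\eta.$$

Write $\mathbf r(\mathbf w)=\mathbf\Theta\mathbf h+\boldsymbol\zeta$. Then

$$\boldsymbol\zeta=-(\mathbf\Theta\mathbf h)_{J\cup O}+\mathbf p_{O\setminus J}+\mathbf g_{(J\cup O)^c},\qquad\|\boldsymbol\zeta\|\le2\delta\|\mathbf h\|+4\eta.$$

By Lemma 2(a), $\|\mathbf\Theta\mathbf h\|$ differs from $\|\mathbf h\|$ by at most $\delta\|\mathbf h\|$. So $\|\mathbf r(\mathbf w)\|$ differs from $\|\mathbf h\|$ by at most $0.1\|\mathbf h\|+4\eta$, which is (9). By (8), $\|\mathbf f-\mathbf w\|\le\|\mathbf h\|+\sqrt2\eta\le\rho(\mathbf w)$.

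Now let $\mathbf h'=\mathbf f_T-\mathbf w'$. It agrees with $\mathbf f$ on $T\setminus S$. On $S$ it equals $\mathbf h-\mathbf\Theta^*\mathbf\Theta\mathbf h-\mathbf\Theta^*\boldsymbol\zeta$, so

$$\|\mathbf h'_S\|\le\delta\|\mathbf h\|+(1+\delta)\|\boldsymbol\zeta\|\le0.11\|\mathbf h\|+5\eta.$$

Applying (9) to $\mathbf w'$ and then to $\mathbf w$, we obtain

$$\rho(\mathbf w')\le2.2\|\mathbf f_{T\setminus S}\|+0.242\|\mathbf h\|+29\eta\le2.2\|\mathbf f_{T\setminus S}\|+\tfrac16\rho(\mathbf w)+29\eta.$$

If the update is discarded, then $\rho(\mathbf w')>\rho(\mathbf w)/2$. Rearranging gives (10). ∎

### B. Identification

Call a stage *accurate* if it obtains its batch $B$ and

$$|z_j-f_j|\le\mu_j\nu/8\qquad\text{for all }j.\tag{12}$$

*Lemma 4:* Fix $\mathbf w$, $\nu>0$, $\rho\ge\|\mathbf f-\mathbf w\|$ with $\rho>0$, and $n\ge\ell\rho^2/\nu^2$. If the $n$ indices in (4) are uniform and $q$-wise independent, then (12) fails with probability at most $8Ne^{-q}$.

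*Proof:* By (7), $\mathbb E|d_i|^2\le\rho^2$, and $z_j$ would have mean $f_j$ without the truncation. Therefore

$$|\mathbb Ez_j-f_j|\le\mu_j\,\frac{\mathbb E|d_i|^2}{16\rho^2/\nu}\le\frac{\mu_j\nu}{16}.$$

The centered summands in (4), including the factor $1/n$, have modulus at most $32\mu_j\rho^2/(n\nu)\le32\mu_j\nu/\ell$. Their total variance is at most $\mu_j^2\rho^2/n\le\mu_j^2\nu^2/\ell$. By Lemma 1,

$$|z_j-\mathbb Ez_j|\le6\mu_j\nu\,(\kappa^{-1/2}+32/\kappa)\le\mu_j\nu/16,$$

except with probability $8e^{-q}$. Take a union bound over $j$. ∎

### C. The Sample Budget

Let $S_s$, $\mathbf w_s$, $\rho_s$ and $\nu_s$ be the values at the moment when stage $s$ requests its batch. By construction,

$$4\tau\le\nu_s\le\rho_s,\qquad\nu_{s+1}\le\nu_s/2.\tag{13}$$

The lower bound holds because $\rho_s\ge10\eta\ge10\tau$, and because $\nu$ is halved only when $\nu\ge8\tau$.

*Lemma 5 (Amortization):* Assume $\mathcal E$. Suppose that stage $p$ is reached and that all earlier stages are accurate. Then, for every $s\le p$,

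$$\operatorname{supp}\mathbf w_s\subseteq S_s\subseteq T,\qquad |f_j|\le\mu_j\nu_s\quad\text{for }j\notin S_s.\tag{14}$$

Moreover,

$$\sum_{s=1}^p\frac{\rho_s^2}{\nu_s^2}\le1500W.\tag{15}$$

*Proof:* We prove (14) by following the algorithm. It holds initially, when $S=\emptyset$ and $\nu=\infty$. Step 1 keeps $\mathbf w$ supported on $S$. For $j\notin S$, Lemma 3 gives $|f_j|\le\|\mathbf f-\mathbf w\|\le\rho\le\mu_j\rho$, so Step 2 preserves (14).

Consider Step 4 of an accurate stage that is not the last. An index that is added has $|f_j|>\mu_j\nu/4\ge\mu_j\tau$, so it lies in $T$. An index that remains outside $S$ has $|f_j|\le\mu_j\nu/2$. Thus (14) still holds after $\nu$ is halved.

Now fix $j\in T$. The stages $s\le p$ with $j\notin S_s$ form an initial segment. At the last of them, $|f_j|\le\mu_j\nu_s$. Going backwards, the levels at least double at each stage. Hence

$$\sum_{s\le p:\ j\notin S_s}\frac{|f_j|^2}{\nu_s^2}\le\frac43\mu_j^2.$$

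Summing over $j\in T$ gives

$$\sum_{s=1}^p\frac{\|\mathbf f_{T\setminus S_s}\|^2}{\nu_s^2}\le\frac43|T|_\mu\le\frac83W.\tag{16}$$

By (13), we also have $\sum_s\eta^2/\nu_s^2\le\frac43\eta^2/(4\tau)^2=W/12$. Finally, (10) gives

$$\rho_s^2\le88\|\mathbf f_{T\setminus S_s}\|^2+15138\eta^2.$$

Since $88\cdot\frac83+\frac{15138}{12}<1500$, (15) follows. ∎

### D. Proofs of the Main Results

*Proof of Theorem 1:* Suppose that $\mathcal E$ holds, that stage $p$ is reached, and that all earlier stages are accurate. Each term of (15) is at least 1, so $p\le1500W$. The number of samples requested up to and including stage $p$ is at most

$$\sum_{s=1}^p\Big(\ell\,\frac{\rho_s^2}{\nu_s^2}+1\Big)\le1500W\ell+1500W\le m.$$

So stage $p$ obtains its batch.

The position and size of this batch are functions of samples already used, as are $\mathbf w_p$, $\rho_p$ and $\nu_p$. Conditionally on those samples, the indices in the batch are independent and uniform. By Lemmas 3 and 4, stage $p$ is inaccurate with conditional probability at most $8Ne^{-q}$.

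Summing over the first inaccurate stage, the probability that $\mathcal E$ fails or some stage is inaccurate is at most

$$(2N^2+2+12000WN)e^{-q}\le13000N^2e^{-q}\le\epsilon.$$

Assume from now on that neither occurs.

By (9), $\nu_1\le\rho(\mathbf 0)\le2.2\|\mathbf f\|+18\eta$. Together with (13), this bounds the number of stages by $H$. The vector $\mathbf w$ changes only through accepted updates in Step 1. Each of these at least halves $\rho(\mathbf w)$, which is never below $10\eta$. So the whole run has at most $H$ accepted updates, and each stage has one discarded update. Every update and every proxy takes a bounded number of multiplications by $\mathbf U$ or $\mathbf U^*$ and $\mathcal O(N+M)$ other operations. This proves the operation count.

At the last stage $\nu<8\tau$, so (12) gives $|z_j-f_j|<\mu_j\tau$ for all $j$. If $|z_j|>2\mu_j\tau$, then $j\in T$, and the error is less than $\mu_j\tau<|f_j|$. Otherwise $\hat f_j=0$, and the error is $|f_j|<3\mu_j\tau$. This proves (5). It also shows that $\operatorname{supp}\hat{\mathbf f}\subseteq T$, so the support bound follows from (8). ∎

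*Proof of Theorem 2:* Take $T=\operatorname{supp}\mathbf f$, and let $\mathcal E$ be the event in Lemma 2(a). On $\mathcal E$, for $S\subseteq T$, the least-squares solution satisfies

$$(1-\delta)\|\mathbf f-\mathbf w\|\le\rho/2\le\|\mathbf\Theta\mathbf f_{T\setminus S}\|\le(1+\delta)\|\mathbf f_{T\setminus S}\|.$$

This replaces Lemma 3. An index selected at an accurate stage has $|f_j|>\mu_j\nu/4>0$, so (14) holds as before. The argument for (16) now gives

$$\sum_s\rho_s^2/\nu_s^2\le4(1+\delta)^2\cdot\tfrac43W\le6W.$$

Thus there are at most $6W$ selection steps, the samples do not run out, and the same union bound applies. The algorithm must therefore stop with $\rho=0$, which forces $\mathbf w=\mathbf f$. ∎

*Proof of Theorem 3:* Identify the rows with $\mathbb F_N$, and put $b=\lceil W\ell/H_0\rceil$. Treat the estimation set as one block. Divide the identification set into blocks of length $b$, with a possibly shorter last block. There are $\mathcal O(H_0)$ blocks.

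For each block, independently choose a uniformly random polynomial over $\mathbb F_N$ of degree less than $q$. Use its values at distinct field elements as the row indices. These indices are uniform and $q$-wise independent, so Lemma 2 applies.

After rounding, each batch is a union of unused blocks. It is therefore $q$-wise independent conditionally on the earlier samples, and Lemma 4 applies. Under the hypotheses of Lemma 5 we have $p\le\min(H_0,1500W)$, so the total request is at most

$$1500W\ell+pb\le1501W\ell+1500W\le m.$$

The rest of the proof of Theorem 1 is unchanged. ∎

## V. A Limitation of Orthogonal Matching Pursuit

Theorem 2 selects no false index. For Gaussian measurements, OMP has the same property while reusing all the data [8]. Recall that each OMP step adds the column most correlated with the residual and then refits by least squares. The next result shows that this property does not extend to unitary matrices of bounded coherence.

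*Theorem 4:* There is an absolute constant $C$ with the following property. For each $k$, there are a matrix $\mathbf U$ with $N=4k^2$, $\mathbf U^*\mathbf U=N\mathbf I_N$ and $\mu=\sqrt2$, and a vector $\mathbf f$ with $K=2k$ nonzero entries. If

$$Ck\ln k\le M\le k^{3/2}/16,$$

then OMP applied to (1) selects an index outside $\operatorname{supp}\mathbf f$ within its first $k+1$ steps, with probability tending to 1 as $k\to\infty$. On this event it does not recover $\mathbf f$ in $K$ steps.

The proof is in Appendix B. Fitting $k$ columns creates a correlation of order $k/M$ with one false column, while the remaining true coefficients have size $k^{-1/2}$. By Theorem 2, the same signal is recovered from $\mathcal O(K\log K)$ samples when identification uses new data. The example is not a Fourier matrix, so it does not decide the case studied in [9].

## VI. Conclusions

A greedy algorithm with logarithmically many transforms attains the non-uniform sample size $\mathcal O(\mu^2K\log N)$ of $l_1$ minimization, for every unitary matrix. Given a bound on the tail, it satisfies a coordinatewise error bound with no logarithmic loss. This covers the deterministic filters of [1], and it removes the factor $\log K$ from the sparse Fourier bound of [11].

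We have not shown that unmodified subspace pursuit or CoSaMP, which reuse every sample for identification, succeed at this sample size. Our guarantees also require the noise to be independent of the sampling pattern. Both questions remain open.

## Appendix A: Proof of Lemma 1

Let $\mathbf Z=\sum_i\mathbf X_i$, and let $\mathbf Z'$ be the sum of fully independent matrices with the same marginals. The matrix Bernstein inequality [19] states that

$$\Pr\{\|\mathbf Z'\|\ge u\}\le2d\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big).$$

Hence $\Pr\{\|\mathbf Z'\|>2\sqrt{vs}+2Rs\}\le2de^{-s}$ for all $s>0$. Let $\xi$ be a standard exponential variable. Integrating the tail bound and using $(\mathbb E\xi^q)^{1/q}\le q$ gives

$$\mathbb E\|\mathbf Z'\|^q\le2d\,\mathbb E\big(2\sqrt{v\xi}+2R\xi\big)^q\le2d\,\big(2\sqrt{qv}+2qR\big)^q.$$

Every term in the expansion of $\mathbf Z^q$ involves at most $q$ summands. Since $q$ is even,

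$$\mathbb E\|\mathbf Z\|^q\le\mathbb E\operatorname{tr}\mathbf Z^q=\mathbb E\operatorname{tr}(\mathbf Z')^q\le2d^2\big(2\sqrt{qv}+2qR\big)^q.$$

Markov's inequality and $2e<6$ give the claim. For a complex scalar $X_i$, apply it to the $2\times2$ matrix with zero diagonal and off-diagonal entries $X_i$ and $\overline{X_i}$. ∎

## Appendix B: Proof of Theorem 4

*The matrix.* Index the rows by $(a,c,b,d)\in\{\pm1\}\times\mathbb Z_k\times\{\pm1\}\times\mathbb Z_k$. Let $\chi_p$, $0\le p<k$, be the characters of $\mathbb Z_k$. Let $s$ be an FZC sequence of length $k$, so that $|s|=1$ and $s=\sum_p\alpha_p\chi_p$ with $|\alpha_p|=k^{-1/2}$.

Start from the character table of the row group and make two replacements.

- Replace the $2k$ characters that depend only on $(a,c)$ by the functions $u_p^{\pm}=\sqrt2\,1\{a=\pm1\}\chi_p(c)$.
- Replace the $k$ characters $b\chi_p(d)$ by the functions $v_p=b\,\chi_p(d)\overline{s(d)}$.

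Each replacement is another orthonormal basis of the same span, with respect to the uniform probability measure. The resulting $\mathbf U$ therefore has $\mathbf U^*\mathbf U=N\mathbf I_N$ and $\mu=\sqrt2$. The character $ab$ is still one of its columns.

Let $\mathbf f$ have coefficient $4^{k-p}$ on $u_p^+$ and $\alpha_p$ on $v_p$, and let its other coefficients be zero. Note that $\sum_p\alpha_pv_p=b$. All sample inner products below are divided by $M$.

*The first $k$ steps.* Apply Lemma 1 as in Lemma 2(a), with dimension $2k$, $R=v=3k/M$, and $q$ the least even integer above $3\ln k$. For large $C$, the sample Gram matrix of the $2k$ true columns is within $0.1$ of the identity, with probability $1-o(1)$. The same is then true of all its Schur complements.

Suppose that OMP has selected exactly $u_0^+,\dots,u_{p-1}^+$, where $p<k$. Put $\lambda=4^{k-p}$. The vector of remaining coefficients has norm at most $1.04\lambda$. One entry equals $\lambda$, and the others have modulus at most $\lambda/4$.

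The correlations of the remaining true columns with the residual are obtained by applying a Schur complement to this vector. So $u_p^+$ has correlation at least $0.89\lambda$ in modulus, and every other true column has at most $0.36\lambda$. By induction, OMP either selects a false column in its first $k$ steps or selects all the $u_p^+$. It remains to treat the second case.

*Step $k+1$.* Write the samples as $(a_i,c_i,b_i,d_i)$, and let $\mathbf b=(b_i)$. The residual is $\mathbf b-\mathbf P\mathbf b$. Here $\mathbf P$ averages over each cell $\{i:a_i=1,\ c_i=c\}$ and is zero where $a_i=-1$. All $k$ cells are nonempty with probability $1-o(1)$, since otherwise the Gram matrix above is singular.

Put $\gamma_i=1-b_i(\mathbf P\mathbf b)_i\in[0,2]$. The correlation of the false column $ab$ with the residual is

$$\frac1M\sum_ia_i\gamma_i=\frac1M\Big(\sum_ia_i-\|\mathbf P\mathbf b\|^2\Big).$$

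Conditionally on nonempty cells, $\|\mathbf P\mathbf b\|^2$ is a sum of $k$ independent variables, each with mean 1 and variance at most 2. By Chebyshev's inequality, $\|\mathbf P\mathbf b\|^2\ge k/2$ except with probability $8/k$. Also, $|\sum_ia_i|\le k/4$ except with probability $16M/k^2\le k^{-1/2}$. So the false correlation has modulus at least $k/(4M)$, with probability $1-o(1)$.

The correlation of $v_p$ with the residual is

$$\frac1M\sum_i\gamma_i\,\overline{\chi_p(d_i)}\,s(d_i).$$

The $d_i$ are independent of the $\gamma_i$. Conditionally on the $\gamma_i$, the mean of this expression has modulus at most $2/\sqrt k\le k/(8M)$. By Hoeffding's inequality and a union bound over $p$, all deviations from the mean are $\mathcal O(\sqrt{\ln k/M})$ with probability $1-o(1)$. This is $o(k/M)$ because $M\le k^{3/2}$.

For large $k$, the false column $ab$ thus has larger correlation than every true column, so step $k+1$ selects a false index. ∎
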